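# When Does a Floating-Point Gradient Forget an Example?

Claude

*Autonomous unpublished manuscript*

## Abstract

A data forging attack changes the examples in a mini-batch while keeping its gradient within a verifier's tolerance. The strictest defence is to replay training deterministically and tolerate no error. We ask how large a mini-batch must be before rounding alone defeats this defence. We study independent, centred per-example gradients of fixed dimension, summed sequentially with unit roundoff $u$. If one example is replaced by an arbitrary other, the two sums become bit-identical at batch size $u^{-4/3}$. We determine the limiting probability of this event: the gap between the sums is a diffusion of critical branching type, whose clock is the local time of a Brownian motion at the powers of two. If the adversary may also order the forged batch, the threshold falls to $u^{-1/2}$ for one example, and to $u^{-2/3}$ for replacing the entire batch by an independent one. All three exponents are sharp.

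## 1 Introduction

A training log is evidence of what a model was trained on only if other data could not have produced it. Thudi et al. [1] showed that a mini-batch can be *forged*, that is, exchanged for another with nearly the same gradient. A model owner could then deny having used an example, or claim to have unlearnt it.

**Bit-Exact Verification.** Baluta et al. [2] advocate tolerating no error, and give conditions for unforgeability in fixed-point arithmetic. Suliman et al. [3] measure the discrepancies caused by changes in floating-point summation order, and find that existing attacks usually leave much larger ones. They confirm that deterministic replay on the original hardware gives zero error. They also observe that a single forged example is increasingly "drowned out" as the batch size $b$ grows.

In exact arithmetic the example's effect shrinks like $1/b$ but never disappears. A floating-point sum can lose it altogether. We therefore ask: *at what batch size is an example drowned out to the last bit?*

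Two answers suggest themselves. A sum of $b$ centred terms has size $\sqrt b$, so a term drops below its last place when $b\approx u^{-2}$. Alternatively, $b$ independent rounding errors of size $u\sqrt b$ outweigh a term when $b\approx u^{-1}$. Neither is the threshold.

**Contributions.**

1. We prove that the threshold is $u^{-4/3}$ and find the limiting probability of a bit-exact match (Proposition 1 and Corollary 1).
2. We prove that $m$ examples can be replaced by fresh samples, and the batch reordered to give the identical sum, at the threshold $b\approx m^{1/4}u^{-1/2}$ (Proposition 2).
3. We show that pairwise summation raises each threshold polynomially (Proposition 3).

These forgeries use ordinary samples, so they are valid inputs. Their real-valued gradients differ, so they do not contradict the conjecture in [3] that matching real-valued gradients with valid inputs is hard.

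## 2 Background

We use binary floating point with unbounded exponent range and rounding to nearest, written $\mathrm{fl}$. The unit roundoff $u$ is $2^{-8}$ for `bfloat16`, $2^{-11}$ for `float16` and $2^{-24}$ for `float32`. The map $\mathrm{fl}$ is nondecreasing, and $|\mathrm{fl}(y)-y|\le u|y|$.

Call the points of $\mathcal P=\{\pm2^j:j\in\mathbb Z\}$ *boundaries*, and the intervals between consecutive boundaries *binades*. Floats are evenly spaced within a binade. The spacing is $u|a|$ just inside a boundary $a$ and $2u|a|$ just outside it.

A mini-batch with per-example gradients $X_1,\dots,X_b\in\mathbb R^p$ is accumulated coordinatewise:
$$S_0=0,\qquad S_k=\mathrm{fl}(S_{k-1}+X_k).$$
The addends are not rounded beforehand, as in a fused multiply-add. Write $[x]_h$ for the multiple of $h$ nearest to $x$. If $s$ is a float, and $s$ and $s+x$ lie in one binade of spacing $h$, then, barring ties,
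$$\mathrm{fl}(s+x)=s+[x]_h.\tag{1}$$
Our random addends have densities, so ties have probability zero.

## 3 Threat Model

We use the game of [3] with tolerance zero.

1. The verifier draws a mini-batch of independent examples and records its accumulated gradient $S_b$ at a fixed checkpoint.
2. The adversary replaces some of the examples and returns the forged batch as an ordered list.
3. The verifier accumulates that list with the same routine, obtains $S'_b$, and accepts if $S'_b=S_b$.

A *passive* adversary keeps the original order, while an *ordering* adversary chooses one order for all coordinates. Neither searches for favourable replacements.

Equal sums give equal checkpoints, so our forgeries also pass a comparison of checkpoints. Our lower bounds concern the sums themselves. All limits are taken as $u\to0$ and $b\to\infty$ with $p$ fixed.

## 4 When Is a Single Example Drowned Out?

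### 4.1 Where Does the Gap Change?

Consider one coordinate and the gap $\Delta_k=S'_k-S_k$ after the replaced example. By (1), two accumulators in the same binade make the same rounding error, so the gap can change only near a boundary.

This suggests the exponent. The accumulator spends about $\sqrt b$ steps near boundaries of size $\sqrt b$, and each such step may move the gap by about $u\sqrt b$. The total variance is $u^2b^{3/2}$, which is of order one when $b\approx u^{-4/3}$. Once the gap reaches zero it stays there.

A proof must deal with two further effects of the same order. Rounding is biased at a boundary, and the variance of a step depends on the last bit of the gap.

### 4.2 The Probability of a Bit-Exact Match

Fix a compactly supported $C^2$ probability density $f$ with mean zero and variance $\sigma^2$. Let $X_k=\mu+\xi_k$, where the $\xi_k$ are independent with density $f$. The exception is position $k_0$, which holds a fixed value $x$ in the true batch and $x'$ in the forged one. Put $\delta=|x-x'|>0$.

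The answer involves two independent random variables.

**The clock.** Let $W$ be a Brownian motion from $0$ with drift $\mu$ and variance $\sigma^2$ per unit time. Let $L^a_t$ be its occupation density at level $a$ up to time $t$. Define
$$A=u^2\sum_{a\in\mathcal P}a^2\,\big(L^a_b-L^a_{k_0-1}\big).$$

**The lifetime.** Let $\Xi_n=\xi_1+\dots+\xi_n$ and $N=\min\{n\ge1:y+\Xi_n\ge-z\}$, and set
$$r(z)=\int_{-z}^0\Pr(y+\Xi_N\ge0)\,dy,\qquad v(z)=\frac{z+r(z)}2 .$$
Thus $z/2\le v(z)\le z$. Let $\zeta$ be the time at which the diffusion $dZ=\sqrt{v(Z)}\,dB$, started at $\delta$, reaches zero. Equivalently, for a standard Brownian motion $U$ that first hits $-\delta$ at time $H_\delta$,
$$\zeta=\int_0^{H_\delta}\frac{ds}{v(\delta+U_s)}.\tag{2}$$

**Proposition 1 (Passive Forging).** *Suppose that $u^2b^{3/2}$ and $\mu\sqrt b$ stay bounded, and let $1\le k_0\le b$. Then*
$$\Pr(S'_b=S_b)-\Pr(\zeta\le A)\longrightarrow0 .$$
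*Moreover,*
$$\mathbb E\,e^{-4\delta/A}\le\Pr(\zeta\le A)\le\mathbb E\,e^{-2\delta/A}.\tag{3}$$

The proof is in Appendix A.1.

### 4.3 The Threshold

**Corollary 1.** *Let $\mu=0$ and $k_0=1$. Up to absolute constant factors,*
$$\Pr(\zeta>A)\asymp\min\Big\{1,\ \frac{\delta}{\sigma u^2b^{3/2}}\Big\}.$$
*Suppose that each of $p$ coordinates satisfies these assumptions, with arbitrary dependence between coordinates, and that the replacement changes at least one of them. Then the passive adversary wins with probability tending to $0$ if $bu^{4/3}\to0$, and to $1$ if $bu^{4/3}\to\infty$.*

The proof is in Appendix A.2. The limiting gap is a martingale, so its mean remains $\delta$. Rounding therefore concentrates the trace of a forgery. Past the threshold, a given coordinate usually loses the trace completely, and otherwise carries an amplified one.

## 5 What Does Choosing the Order Add?

### 5.1 Forging by Reordering

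In this section the per-example gradients have a fixed bounded distribution on $\mathbb R^p$. It has mean zero and a density that is bounded below near the origin.

**Proposition 2 (Forging by Reordering).** *Replace the examples at $m$ given positions, $1\le m\le b$, by fresh independent samples. Suppose that $ub\to0$.*

1. *If $ub^2/\sqrt m\to\infty$, then with probability tending to $1$ some order of the forged batch gives $S'_b=S_b$. Such an order can be found in time polynomial in $b$.*
2. *If $ub^2/\sqrt m\to0$, then with probability tending to $1$ no order does.*

The attack (Appendix A.3) drives one coordinate of the accumulator to size of order $b$, where rounding is coarse. There it feeds in examples that round in the required direction. It then descends, refining the correction in each binade until it is exact, and moves on to the next coordinate.

With $m=b$, two independent batches are given the same gradient, bit for bit.

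### 5.2 Discussion: The Summation Routine Matters

**Proposition 3 (Pairwise Summation).** *Suppose that sums are computed along a balanced binary tree. The adversary of Corollary 1 wins with probability tending to $0$ if $u\sqrt b\log b\to0$. The same holds for the adversary of Proposition 2 if $ub\log b/\sqrt m\to0$.*

The proof is in Appendix A.4. The table collects the thresholds. Its numbers are bare powers of $u$, and its last column omits logarithms.

| Replaced | Order | Sequential threshold | `bfloat16` | `float32` | Pairwise lower bound |
|---|---|---|---|---|---|
| one example | kept | $u^{-4/3}$ | 1,625 | $4.3\times10^9$ | $u^{-2}$ |
| one example | chosen | $u^{-1/2}$ | 16 | 4,096 | $u^{-1}$ |
| whole batch | chosen | $u^{-2/3}$ | 40 | 65,536 | $u^{-2}$ |

These numbers are not attack parameters for a deployed network. The constants grow with $p$, exponentially so in our proof of Proposition 2. The density assumptions idealise discrete data, and GPU kernels mix sequential and tree summation. The results do show that a bit-exact protocol should specify the accumulator, the reduction tree and the order of the examples.

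## 6 Related Work

### 6.1 Data Forging

The large-batch forgeries of [1] require a positive tolerance. The guarantees of [2] concern fixed-point sums, for which order is immaterial. The exact constructions of [3] work over the reals and need not give valid inputs. Dixit, Hui and Saab [4, 5] bound the volume of approximate forging sets, also over the reals. We know of no earlier threshold for bit-exact forging caused by rounding.

### 6.2 Floating-Point Summation

The closest work is that of Casacuberta et al. [6] on sensitivity in differential privacy. They construct scalar datasets whose sum moves by order $ub^2$ after a deletion or a permutation. Their deletion example keeps two accumulators on opposite sides of a power of two. Both that mechanism and the scale $ub^2$ are thus known for hand-built data. Proposition 2 attains this scale on random data and hits a prescribed vector exactly.

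Probabilistic error analysis [7, 8] estimates the error of a single sum under a stochastic model of rounding. Proposition 1 concerns the dependence between two sums under actual round-to-nearest. Its proof uses standard martingale and corrector methods. Gaps that evolve with local time under a common noise also occur in skew Brownian flows [9].

## 7 Conclusion

Deterministic replay does not by itself bind a gradient to its data. A sequential accumulator forgets an example after about $u^{-4/3}$ additions, and an adversary who controls the order needs far fewer. The thresholds when $p$ grows with $1/u$, or when addends are rounded before accumulation, remain open.

## 8 Ethics Considerations

The attacks are analysed in an idealised model and come with a mitigation. We used no data and ran no experiments.

## A Proofs

### A.1 Proof of Proposition 1

We first analyse one step and the time spent near a boundary. We then identify the limit of the gap, and finally show that a gap tending to zero becomes exactly zero.

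**Background.** Besides Donsker's theorem and basic stochastic calculus, we use four standard results.

- **(F1)** Consider adapted processes with convergent initial values and uniformly vanishing jumps. If the running sums of the absolute conditional means and the conditional second moments of their increments are tight with continuous limits, so are the processes [10, Ch. VI].
- **(F2)** A limit of local martingales with uniformly bounded jumps, taken jointly with other adapted processes, is a local martingale in the filtration of the joint limit [10, Ch. IX].
- **(F3)** Continuous local martingales with zero covariation are time changes, by their quadratic variations, of independent Brownian motions (Knight's theorem [11, Ch. V]).
- **(F4)** For i.i.d. variables with a density and finite variance, the central limit theorem holds in total variation [12].

Let $\lambda$ be the power of two in $(\sqrt b/2,\sqrt b]$. It suffices to argue along subsequences, so assume
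$$b/\lambda^2\to T,\qquad k_0/\lambda^2\to T_0,\qquad\mu\lambda\to\nu,\qquad u^2\lambda^3\to\gamma .$$
In particular $u\lambda=O(\lambda^{-1/2})$. Time $t\in[0,T]$ corresponds to step $k(t)=\lfloor bt/T\rfloor$. In this proof $W$ has drift $\nu$ and variance $\sigma^2$, $L$ is its occupation density, and
$$A_t=\gamma\sum_{\alpha\in\mathcal P}\alpha^2\big(L^\alpha_{t\vee T_0}-L^\alpha_{T_0}\big).$$

Let $R$ bound all addends and all $|\xi_k|$, and put $f_\mu=f(\cdot-\mu)$. Note that $|S_{k+1}-S_k|\le2R$. By symmetry take $x'>x$, so that $\Delta_k\ge0$. For $k<k_0$ set $\Delta_k=\delta$ by convention.

Fix $K>\delta+1$. Let $\tau$ be the first $k$ with $|S_k|>K\lambda$ or $k=b$. Let $\theta$ be the smaller of $\tau$ and the first $k$ with $\Delta_k>K$. Estimates for $S$ are made before $\tau$, and estimates for $\Delta$ before $\theta$. Constants may depend on $K$. The exceptional step $k_0$ changes $\Delta$ by $O(u\lambda)$ and contributes $o(1)$ to every rescaled sum, so we ignore it.

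Write $\mathbb E_k$ for expectation given the first $k$ addends, and
$$M_k=\mathbb E_k(\Delta_{k+1}-\Delta_k),\qquad V_k=\mathbb E_k(\Delta_{k+1}-\Delta_k)^2 .$$

**Associated Lemmas.**

**Lemma 1 (Bias).** *For $X$ with density $f_\mu$, the mean rounding error $\beta(s)=\mathbb E[\mathrm{fl}(s+X)-s-X]$ satisfies*
$$\beta(s)=-\frac18\sum_{a\in\mathcal P}\operatorname{sgn}(a)(ua)^2f_\mu(a-s)+O\big(u^3(|s|+R)^3\big).$$

*Proof.* Let $h(y)$ be the spacing at $y$. The function $F(y)=-\frac12(\mathrm{fl}(y)-y)^2$ is a continuous primitive of $\mathrm{fl}(y)-y$. Its mean between consecutive floats is $-h(y)^2/24$. Hence $F_1(y)=\int_0^y(F+h^2/24)$ is $O(h(y)^3)$. Integrating by parts twice gives
$$\beta(s)=\frac1{24}\int h(y)^2f_\mu'(y-s)\,dy+\int F_1(y)f_\mu''(y-s)\,dy .$$
The step function $h^2$ jumps by $3\operatorname{sgn}(a)(ua)^2$ at $a$, which evaluates the first integral. ∎

Call step $k$ *near* $a$ if $|S_k-a|\le R+K$, and call $a$ *large* if $|a|\ge8(R+K)$. A step near no boundary leaves $\Delta$ unchanged, by (1). A step near a boundary that is not large changes it by $O(u)$. A step near a large boundary is near no other boundary.

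We treat large $a>0$. Negative boundaries follow on replacing $(S,S',X)$ by $(-S',-S,-X)$.

**Lemma 2 (One Step).** *Let step $k\ge k_0$ be near a large $a>0$. Put $h=ua$, $y=S_k-a$, $z=\Delta_k$ and $X=X_{k+1}$. Then $z/h$ is an integer; let $\pi_k\in\{0,1\}$ be its parity. The gap changes by $0$ or $\pm h$, and*
$$M_k=-\tfrac18h^2\big[f_\mu(-y-z)-f_\mu(-y)\big]+O(h^3),\qquad|M_k|\le Ch^2z,$$
$$V_k=h^2\Big[\tfrac12\Pr(-z\le y+X<0)+\pi_k\Pr(y+X\ge0)+O(hz)\Big].$$

*Proof.* Both accumulators exceed $a/2$, so both are multiples of $h$. There are three cases.

- If $y+X<-z$, both are rounded to multiples of $h$, and the gap is unchanged.
- If $y+X\ge0$, both are rounded to multiples of $2h$. An even gap is unchanged and an odd gap changes by $\pm h$. The new parity is $0$.
- If $-z\le y+X<0$, split this range into $z/h$ cells of length $h$. Throughout a cell, the upper accumulator rounds to one fixed endpoint of its own cell. The lower one rounds to each endpoint on half of the cell. So the gap is unchanged on one half and changes by $\pm h$ on the other. The new parity is $1$ on exactly one half.

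The two halves of a cell have probabilities differing by $O(h^2)$, which gives $V_k$. Since $M_k=\beta(S'_k)-\beta(S_k)$, Lemma 1 gives its expansion. Finally, either $z=0$ and $M_k=0$, or $z\ge h$ and the expansion gives $|M_k|\le Ch^2z$. ∎

**Lemma 3 (Occupation).**

1. *The expected number of visits of $S$ to any unit interval before $\tau$ is at most $C\lambda$.*
2. *$S_{k(t)}/\lambda$ converges in law to $W$.*
3. *Jointly with this, for $\alpha\in\mathcal P$ and compactly supported Lipschitz $g$, uniformly in $t$,*
$$\frac1\lambda\sum_{k<k(t)}g(S_k-\alpha\lambda)\longrightarrow L_t^\alpha\int g .$$

*Proof.* Let $g_0(y)=\mathbb E|y+\xi|-|y|$. This function is nonnegative, Lipschitz and compactly supported, with $g_0(0)>0$ and $\int g_0=\sigma^2$. For every real $c$,
$$\mathbb E_k|S_{k+1}-c|-|S_k-c|=g_0(S_k-c)+\operatorname{sgn}(S_k-c)\big(\mu+\beta(S_k)\big)+O(\lambda^{-1/2})\mathbf 1_{|S_k-c|\le2R}.\tag{4}$$
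By Lemma 1, $\mu+\beta(S_k)=O(1/\lambda)$.

*Part 1.* Let $n_*$ be the supremum of the expected number of visits over unit intervals. Summing (4) up to $\tau$ gives $\mathbb E\sum g_0(S_k-c)\le C\lambda+o(1)n_*$, uniformly in $c$. Since $g_0$ is bounded below near $0$, we get $n_*\le C\lambda+o(1)n_*$.

*Part 2.* Lemma 1 and part 1 give
$$\mathbb E\sum|\beta(S_k)|=O\big(\lambda(u\lambda)^2+\lambda^2(u\lambda)^3\big)=o(\lambda).$$
The centred rounding errors form a martingale of variance $O(\lambda^2(u\lambda)^2)=o(\lambda^2)$. So before $\tau$, $S$ is uniformly within $o(\lambda)$ of the exact sum, in probability. Apply Donsker's theorem and let $K\to\infty$.

*Part 3.* First take $g=g_0$. Subtract (4) at $c'\in[c,c+\varepsilon\lambda]$ from (4) at $c=\alpha\lambda$, and sum over $k$. The function $|s-c|-|s-c'|$ is bounded by $\varepsilon\lambda$ and is constant on each side of $[c,c']$. By part 1, the associated martingale has variance $O(\varepsilon\lambda^2+\lambda)$, and the sign terms contribute $O(\varepsilon\lambda+1)$ in expectation. Doob's inequality gives
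$$\mathbb E\max_{n\le\tau}\Big|\sum_{k<n}\big[g_0(S_k-c)-g_0(S_k-c')\big]\Big|\le C\sqrt\varepsilon\,\lambda+o(\lambda).$$
Average over $c'$. Up to an expected error $C\sqrt\varepsilon+o(1)$, the sum in part 3 equals
$$\frac{\sigma^2}{\varepsilon\lambda^2}\,\#\{k<k(t):S_k/\lambda\in[\alpha,\alpha+\varepsilon]\}.$$
By part 2 this tends to $\sigma^2\varepsilon^{-1}\int_\alpha^{\alpha+\varepsilon}L^w_t\,dw$. Let $\varepsilon\to0$.

For general $g$, subtract a multiple of $g_0$ so that $\int g=0$. Put $Pg(y)=\mathbb Eg(y+\xi)$ and $\psi=\sum_{i<n}P^ig$, so that $g=(\psi-P\psi)+P^ng$. For fixed $n$, the sum of $(\psi-P\psi)(S_k-c)$ consists of a bounded telescoping term, a martingale of variance $O(\lambda)$, and errors of expected size $O(\lambda^{1/2})$. It is therefore $o(\lambda)$.

Also $|P^ng(y)|\le\|f\|_\infty\int_{y-R}^{y+R}|P^{n-1}g|$, so part 1 gives
$$\mathbb E\sum|P^ng(S_k-c)|\le C\lambda\|P^{n-1}g\|_1,$$
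with $C$ independent of $n$. This norm tends to $0$ as $n\to\infty$, by (F4) and $\int g=0$. ∎

**Lemma 4 (The Limiting Gap).** *Along a further subsequence, $(S_{k(t)}/\lambda,\Delta_{k(t)})$ converges in law to a continuous pair $(W,D)$ with $D_0=\delta$. In their joint filtration, $W_t-\nu t$ and $D$ are local martingales, and $\langle D\rangle_t=\int_0^tv(D_s)\,dA_s$.*

*Proof. Tightness.* By Lemma 3(1), boundaries that are not large change $\Delta$ by $O(u\lambda)$ in expected total. Large boundaries with $|a|\le\varepsilon\lambda$ contribute at most $C\lambda\sum(ua)^2\le C\varepsilon^2$ to $\mathbb E\sum(|M_k|+V_k)$.

Finitely many boundaries $a=\alpha\lambda$ remain. Near each, $|M_k|+V_k\le Ch^2$, where $h^2\lambda\to\gamma\alpha^2$. By Lemma 3(3) and (F1), the gap stopped at $\theta$ is tight with continuous limits. Pass to a jointly convergent subsequence.

Let $w(y,z)$ be Lipschitz on $\mathbb R\times[0,K]$ and vanish for large $|y|$. Cut time into short intervals, and on each replace $\Delta$ by a nearby constant from a fine finite grid. Lemma 3(3) then gives, for $t\ge T_0$ and up to the stopping time,
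$$\frac1\lambda\sum_{k_0\le k<k(t)}w(S_k-\alpha\lambda,\Delta_k)\longrightarrow\int_{T_0}^t\Big(\int w(y,D_s)\,dy\Big)dL_s^\alpha.\tag{5}$$

*Drift.* The function $f(-y-z)-f(-y)$ has integral zero in $y$. By Lemma 2 and (5), both $\sum M_k$ and $\sum\Delta_kM_k$ tend to zero uniformly in time, in probability. By (F2) the stopped limit is a nonnegative local martingale, so it reaches $K$ with probability at most $\delta/K$. Hence $\limsup\Pr(\theta<b)\to0$ as $K\to\infty$, and the stopping can be removed from all convergence statements.

*Variance.* Fix $a=\alpha\lambda>0$. The term $\frac12\Pr(-z\le y+\xi<0)$ has integral $z/2$, and (5) applies to it. For the parity term, define
$$q_n(y,z)=\Pr(N\le n,\ y+\Xi_N\ge0),\qquad Q_k=\pi_k\,q_n(S_k-a,\Delta_k),$$
with $Q_k=0$ when $S_k\le a/2$. The function $q_n$ is Lipschitz, because each $\Xi_i$ has a bounded density. Also $Q_k=0$ unless $-nR\le S_k-a<0$. Conditioning on the first step gives
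$$q_{n+1}(y,z)=\Pr(y+\xi\ge0)+\mathbb E[q_n(y+\xi,z);\ y+\xi<-z].$$
Put $w_n(y,z)=\frac12\mathbb E[q_n(y+\xi,z);\ -z\le y+\xi<0]$. The three cases in Lemma 2 give
$$\mathbb E_kQ_{k+1}=\pi_k\,\mathbb E[q_n(y+\xi,z);\ y+\xi<-z]+w_n(y,z)+o(1).$$
For fixed $n$ the error is uniform, and it vanishes outside a bounded range of $y$. Combining the last two displays,
$$\pi_k\Pr(y+\xi\ge0)=(Q_k-\mathbb E_kQ_{k+1})+w_n(y,z)+\pi_k(q_{n+1}-q_n)(y,z)+o(1).$$
Sum over $k$ and consider the three terms in turn.

- The first gives a bounded term plus a martingale of variance $O(\lambda)$, so its sum is $o(\lambda)$.
- Formula (5) applies to the second, and $\int w_n\,dy=\frac12\int_{-z}^0q_n\,dy$ increases to $r(z)/2$.
- The third lies between $0$ and $\Pr(N=n+1)$, to which (5) also applies. The integral of this bound in $y$ is
$$\mathbb E\Big(\Xi_{n+1}-\max_{1\le i\le n}\Xi_i\Big)^+\le R\Pr(\Xi_1,\dots,\Xi_n>0),$$
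by reversing the increments. It tends to $0$ because the walk is centred.

Letting $n\to\infty$, this boundary contributes $\gamma\alpha^2\int v(D)\,dL^\alpha$ to $\sum V_k$.

A negative boundary gives the same expression with $r$ computed from $-\xi$. This does not change $r$. Indeed, $z-r(z)$ is the sum over $n\ge1$ of the integral of $\prod_{i=1}^nf(y_i-y_{i-1})$ over $y_0,y_n\in[-z,0)$ and $y_1,\dots,y_{n-1}<-z$. Reversing the sequence $(y_i)$ replaces $f(x)$ by $f(-x)$.

Thus $\sum V_k\to\int v(D)\,dA$. Apply (F2) to the martingale parts of $S/\lambda$ and $\Delta$, and to $\Delta_n^2-\sum_{k<n}(2\Delta_kM_k+V_k)$. ∎

Weak convergence cannot distinguish a tiny gap from no gap. The next lemma does so.

**Lemma 5 (Small Gaps Do Not Persist).** *Let $\gamma>0$, $a=\alpha\lambda$ with $\alpha\in\mathcal P$, and $T_0<t_1<t_2<T$. Let $J$ consist of the steps from $k(t_1)$ until the earliest of $k(t_2)$, $\theta$, and the first $k\ge k(t_1)$ with $|S_k-a|>|a|/3$. For $0<\varepsilon<1$,*
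$$\mathbb E\,\frac1\lambda\sum_{k\in J}f(a-S_k)\mathbf 1_{0<\Delta_k\le\varepsilon}\le C\sqrt\varepsilon+o(1).$$

*Proof.* During $J$ the gap changes only near $a$. At such a step with $z=\Delta_k>0$, it changes by at most $h\le z$. Taylor's theorem and Lemma 2 give
$$\mathbb E_k\sqrt{\Delta_{k+1}}-\sqrt z\le\frac{M_k}{2\sqrt z}-\frac{V_k}{8(2z)^{3/2}}\le Ch^2-\frac{V_k}{8(2z)^{3/2}} .$$
Summing and using Lemma 3(1), we get $\mathbb E\sum_JV_k\Delta_k^{-3/2}\mathbf 1_{\Delta_k>0}\le C$. Hence
$$\mathbb E\sum_J(V_k/\Delta_k)\mathbf 1_{0<\Delta_k\le\varepsilon}\le C\sqrt\varepsilon .$$
At near steps with $0<\Delta_k\le\varepsilon$, Lemma 2 gives $V_k/\Delta_k\ge\frac12h^2\big(f(a-S_k)-C\varepsilon-o(1)\big)$. Use Lemma 3(1) again, together with $h^2\lambda\to\gamma\alpha^2>0$. ∎

**Full Proof.** The measure $d\langle D\rangle$ is carried by the Lebesgue-null set $\{t:W_t\in\mathcal P\}$. So $\langle D,W\rangle=0$ by the Kunita–Watanabe inequality. By (F3), $D_t=\delta+U_{\langle D\rangle_t}$ with $U$ independent of $W$. Define $\zeta$ from this $U$ by (2).

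Let $t_0$ be the first zero of $D$. Being a nonnegative local martingale, $D$ stays at zero afterwards. For $t\le t_0\wedge T$,
$$A_t=\int_0^{\langle D\rangle_t}\frac{ds}{v(\delta+U_s)} .$$
Therefore $D_T>0$ implies $A_T<\zeta$, and $D_T=0$ implies $A_{t_0}=\zeta$.

Suppose that $D_T=0$. Then $\gamma>0$ and $t_0>T_0$. Also $W_{t_0}\in\mathcal P\cup\{0\}$, since otherwise $D$ would be constant around $t_0$. So $t_0<T$ almost surely. By the strong Markov property, $W$ then accumulates local time at some boundary before time $T$. This shows that $\Pr(A_T=\zeta)=0$.

It also shows that, almost surely on $\{D_T=0\}$, there are $\alpha\in\mathcal P$, rationals $T_0<t_1<t_2<T$ and an integer $K$ for which the following event $E$ occurs:

- $D=0$ and $|W-\alpha|<|\alpha|/4$ on $[t_1,t_2]$;
- $L^\alpha_{t_2}>L^\alpha_{t_1}$;
- $|W|$ and $D$ stay below $K$ on $[0,T]$.

Include $\mathbf 1_{\Delta_b>0}$ in the joint convergence, with limit $I$, and use Skorokhod's representation to make the convergence almost sure. Clearly $I=1$ when $D_T>0$.

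On $E\cap\{I=1\}$, for all small $u$ along the subsequence, $J$ is the whole window and $0<\Delta_k\le\varepsilon$ throughout it. By Lemma 3(3), the rescaled sum in Lemma 5 then tends to $L^\alpha_{t_2}-L^\alpha_{t_1}$. Fatou's lemma gives
$$\mathbb E\big[L^\alpha_{t_2}-L^\alpha_{t_1};\ E,\ I=1\big]\le C\sqrt\varepsilon$$
for every $\varepsilon$. So $\Pr(E,I=1)=0$. There are countably many such events, and therefore
$$\Pr(\Delta_b=0)\to\Pr(D_T=0)=\Pr(\zeta\le A_T).$$

By Brownian scaling, Girsanov's theorem and continuity in time, the clock $A$ of Section 4.2 converges in law to $A_T$. Since $\Pr(\zeta=A_T)=0$, the probability $\Pr(\zeta\le A)$ has the same limit.

Finally, let $\zeta_0$ be (2) with $v(z)=z$. This is the extinction time of Feller's diffusion, so $\Pr(\zeta_0\le s)=e^{-2\delta/s}$ [11, Ch. XI]. Since $\zeta_0\le\zeta\le2\zeta_0$, (3) follows. ∎

### A.2 Proof of Corollary 1

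By scaling, $A$ has the law of $\sigma u^2b^{3/2}A'$, where $A'=\sum a^2L^a_1$. Here $L$ is the local time of a standard Brownian motion $W$, and $a$ ranges over a dilate of $\mathcal P$. The following bounds are uniform in the dilation.

Since $\mathbb EL_1^a\le Ce^{-a^2/2}$, we have $\mathbb EA'\le C$.

The local time of $|W|$ at level $a$, between its first visits to $a$ and to $2a$, is exponential with mean $2a$. These variables are independent for the levels $a$ and $2a$. Choose a level $a\in[\varepsilon^{1/12},2\varepsilon^{1/12})$. Then
$$\Pr(A'\le\varepsilon)\le\Pr\Big(\max_{[0,1]}|W|<4a\Big)+\frac{\varepsilon^2}{a^6}\le Ce^{-c\varepsilon^{-1/6}}+\varepsilon^{3/2}.$$
Hence $\mathbb E[1/A']\le C$. By (3) and Markov's inequality,
$$\tfrac12\big(1-e^{-\delta/\mathbb EA}\big)\le\Pr(\zeta>A)\le4\delta\,\mathbb E[1/A],$$
which proves the estimate.

If $bu^{4/3}\to0$, then $A\to0$ in probability, and Proposition 1 applies to any changed coordinate. If $bu^{4/3}\to\infty$, apply it to the first $\lceil Ku^{-4/3}\rceil$ examples. Each coordinate still differs with probability $O(K^{-3/2})+o(1)$, and equal accumulators remain equal. Take a union bound and let $K\to\infty$. ∎

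### A.3 Proof of Proposition 2

**Background.** Norms are sup norms, and $R$ bounds the addends. We use the Steinitz lemma [13]: vectors in $\mathbb R^p$ of norm at most $1$ and sum zero can be ordered so that every partial sum has norm at most $p$. Its proof constructs the order by linear programming.

**Part 2.** In any order $\|S_k\|\le2Rk$, so the total rounding error is at most $2Rub^2$. The exact sums of the two batches differ, in the first coordinate, by a sum of $m$ i.i.d. centred variables with a density. The probability that this sum lies in $[-\varepsilon\sqrt m,\varepsilon\sqrt m]$ tends to $0$ with $\varepsilon$, uniformly in $m$, by the central limit theorem. This proves part 2.

**Part 1.** Let $G$ be the recorded sum, and let $X'_i$ be the gradients of the forged batch. Since $ub\to0$, the error in $G$ is at most $2ub$ times the largest exact partial sum. This is $O_P(ub^{3/2})=o_P(\sqrt b)$. By the central limit theorem, outside an event of arbitrarily small probability, for every $j$,
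$$\operatorname{dist}(G_j,\mathcal P)\ge c\sqrt b,\qquad|G_j|\le C\sqrt b,\qquad\Big\|G-\sum X'_i\Big\|\le C(\sqrt m+ub^{3/2})=o(ub^2).$$
Let $h_j$ be the spacing at $G_j$, and write $[X]$ for the vector with coordinates $[X_j]_{h_j}$.

*Types.* Choose $\rho>0$ so that the density is bounded below on $[-2\rho,2\rho]^p$. A *type* consists of signs $s\in\{\pm1\}^p$, a coordinate $j$, a power of two $H\in[u,ub]$, and one of the intervals
$$I_+=(\tfrac14,\tfrac12),\qquad I_-=(-\tfrac12,-\tfrac14),\qquad I_0=(-\tfrac14,\tfrac14).$$
A vector $X$ has this type if $s_iX_i\in[\rho,2\rho]$ for all $i$, and $([X_j]_H-X_j)/H$ lies in the chosen interval.

There are $O(\log b)$ types. As $ub\to0$, each has probability at least a constant $2c_1>0$. By Hoeffding's inequality, with probability tending to $1$ each has at least $c_1b$ members in the forged batch. We will select fewer than $c_1b$ examples in total, so every type remains available.

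*Steering.* By choosing $s$, we can move each coordinate of the accumulator $S$ towards a goal, by between $\rho/2$ and $3\rho$ per step. We can then hold it within $3\rho$ of that goal. First steer to $G$, which takes $O(\sqrt b)$ steps. Define the *deficit*
$$\Gamma=G-S-\sum_{X\text{ unused}}[X].$$
At this point $\|\Gamma\|=o(ub^2)$. Moreover, $\Gamma_j$ is a multiple of $h_j$ whenever $S_j$ is in the binade of $G_j$ or beyond it.

By (1), a step within a binade of spacing $H$ subtracts $[X_j]_H-[X_j]_{h_j}$ from $\Gamma_j$. This amount is zero if $H=h_j$. If $H\ge2h_j$ and $X$ has a type with $j$, $H$ and $I_\pm$, it lies in $\pm[H/4,H/2]$. For $H=2h_j$ it is then exactly $\pm h_j$. A *correcting step* uses the interval $I_\pm$ whose sign is that of $\Gamma_j$, or either one if $\Gamma_j=0$.

*Clearing one coordinate.* Treat $j=1,\dots,p$ in turn. Hold every other $S_i$ near $G_i$, so that $\Gamma_i$ does not change. By symmetry let $G_j>0$. Let $a$ be the power of two in $(\varepsilon b/2,\varepsilon b]$, where $\varepsilon$ is a small constant.

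1. Steer $S_j$ to $3a/2$. This takes $O(\varepsilon b)$ steps and leaves $|\Gamma_j|\le C\varepsilon^2ub^2+o(ub^2)$.
2. Hold it there for $\lfloor c_1b/(2p)\rfloor$ correcting steps, with $H=2ua\ge\varepsilon ub$. These can remove a deficit of $c_1\varepsilon ub^2/(9p)$. For small $\varepsilon$ they therefore achieve $|\Gamma_j|\le H/2$, which further correcting steps preserve.
3. Steer back down, using correcting steps for the current spacing $H$. The $O(1)$ steps at each boundary change $\Gamma_j$ by $O(H)$. Then $O(1)$ further steps restore $|\Gamma_j|\le H/2$. There is room for these, as every binade on the way has length at least $c\sqrt b$.
4. In the binade with $H=2h_j$, each correcting step moves $\Gamma_j$ by exactly $h_j$. Stop correcting when $\Gamma_j=0$.
5. Return to $G_j$ using types with $j$, $H=2h_j$ and $I_0$. Then $S_j+X_j$ is always within $h_j/2$ of a multiple of $2h_j$, and it rounds to that multiple on either side of the boundary. Each step thus adds exactly $[X_j]_{h_j}$, and $\Gamma_j$ stays zero.

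For small $\varepsilon$, all of this uses $c_1b/2+O(p\varepsilon b)+O(\sqrt b)<c_1b$ examples.

*Finishing.* Now $\Gamma=0$, so the unused vectors $[X]$ sum to $G-S$, which has norm at most $3\rho$. Subtract their mean and apply the Steinitz lemma. In the resulting order, their partial sums have norm at most $2p(R+1)+3\rho$. By induction, each coordinate of the accumulator stays in the binade of $G_j$, and (1) applies at every step. The final value is exactly $G$. ∎

### A.4 Proof of Proposition 3

The tree has depth $d=\lceil\log_2b\rceil$. In any order, the error at every node is at most $((1+u)^d-1)Rb=O(ub\log b)$. The claim for the ordering adversary now follows as in part 2 of Proposition 2.

For the passive adversary, the two computations differ only at the ancestors of the replaced leaf, of which there are at most $d$. Their subtree sizes grow geometrically, so the absolute values of their exact sums total $O_P(\sqrt b)$. The roundings at these nodes therefore change the gap by $O_P(u\sqrt b+u^2b\log^2b)$. This tends to zero, while the initial gap is $\delta>0$. ∎
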